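# A Direct Proof of Solodov's Stationary Point Theorem for Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov proved that a Karush–Kuhn–Tucker point of either of two merit functions on the nonnegative orthant solves the underlying smooth complementarity problem exactly when it is regular, in the sense of a sign-reversal condition on the Jacobian. We give a short, self-contained proof for both functions. Read one coordinate at a time, the optimality conditions already say that the transposed Jacobian reverses the sign of a residual vector. No second notion of regularity, auxiliary direction or inner-product estimate is needed.

**Key Words.** Complementarity problems, merit functions, stationary points, sign reversal.

## 1. Introduction

Given a continuously differentiable map $F:\Re^n\to\Re^n$, the nonlinear complementarity problem NCP($F$) asks for a vector $x$ with

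$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0.$$

One way to look for it is to solve

$$\min_{x\ge 0}\ f_j(x),\qquad f_j(x):=\sum_{i=1}^n\psi_j(x_i,F_i(x)), \tag{1}$$

where $j\in\{1,2\}$ and, with $t_+:=\max\{t,0\}$ and any fixed $\alpha>0$,

$$\psi_1(a,b):=ab+\frac{1}{2\alpha}\left[(a-\alpha b)_+^2-a^2\right],\qquad \psi_2(a,b):=a(b)_+^2+(-b)_+^2.$$

The function $f_1$ is the regularized gap function, or restricted implicit Lagrangian, of Refs. 1–2. The function $f_2$ is due to Solodov (Ref. 3). A minimization method can usually be expected to deliver only a Karush–Kuhn–Tucker (KKT) point of (1), that is, a point with

$$x\ge0,\qquad \nabla f_j(x)\ge0,\qquad x_i[\nabla f_j(x)]_i=0\quad\text{for all } i. \tag{2}$$

The main result of Ref. 3 (Theorem 3.1 there and below) says that such a point solves NCP($F$) if and only if it is regular.

The proof in Ref. 3 follows the treatment of the implicit Lagrangian by Facchinei and Kanzow (Ref. 4). After three lemmas on the functions $\psi_j$, a fourth converts regularity into the existence of an auxiliary direction $y$. Two opposite estimates of $\langle y,\nabla f_j(x)\rangle$ then give a contradiction. We show that the conversion, the direction and both estimates can be dropped. What remains is to compute the gradient and read off signs.

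The ingredients have precedents. The residual vector $z$ used below and its sign properties come from Refs. 3–4. Comparing a stationarity equation with such a vector coordinate by coordinate is the usual way to obtain $P$-matrix and $P_0$-matrix conditions for unconstrained merit functions (Refs. 5–6). For the regularized gap function of a variational inequality, Ref. 7, Section 10.2, gives a related criterion in terms of tangent cones, which is also tested on the residual. Further work on stationary points of merit functions includes Refs. 8–9. Our detailed comparison is with Ref. 3, which contains the only proof of this particular theorem known to us. The account of Refs. 5–9 rests on abstracts or recollection. The proof of the theorem uses no result from any of the references.

As for notation, $\nabla F(x)$ is the Jacobian, with $i$th row the gradient of $F_i$. For an index set $I$, $z_I$ is the corresponding subvector of $z$. Vector inequalities are componentwise, and a condition on $z_I$ is vacuous when $I$ is empty.

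## 2. Preliminary Results

A point $x\ge0$ splits $\{1,\dots,n\}$ into the three sets

$$
\begin{aligned}
P&:=\{i\mid x_i>0,\ F_i(x)>0\},\\
C&:=\{i\mid F_i(x)\ge0,\ x_iF_i(x)=0\},\\
N&:=\{i\mid F_i(x)<0\}.
\end{aligned}
$$

It solves NCP($F$) exactly when $P=N=\varnothing$. The only preparation we need is the gradient of $f_j$.

**Lemma 2.1.** Let $j\in\{1,2\}$ and $x\ge0$. Then

$$\nabla f_j(x)=u+\nabla F(x)^{\mathrm T}z, \tag{3}$$

for vectors $u,z$ such that $u\ge0$, $u_N=0$, and

$$z_P>0,\qquad z_C=0,\qquad z_N<0. \tag{4}$$

**Proof.** The chain rule gives (3), where $u_i$ and $z_i$ are the partial derivatives of $\psi_j$ with respect to $a$ and $b$ at $(a,b)=(x_i,F_i(x))$. Since $t_+^2$ has derivative $2t_+$,

$$
\begin{array}{lll}
j=1:\quad & u_i=(b-a/\alpha)_+,\qquad & z_i=a-(a-\alpha b)_+=\min\{a,\alpha b\},\\[3pt]
j=2: & u_i=(b)_+^2, & z_i=2a(b)_+-2(-b)_+.
\end{array}
$$

Thus $u_i\ge0$. If $b<0$, then $u_i=0$, and $z_i$ equals $\alpha b$ or $2b$, which is negative. If $b\ge0$, then $z_i$ equals $\min\{a,\alpha b\}$ or $2ab$, which is positive when $ab>0$ and zero when $ab=0$. □

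## 3. Regularity Conditions

We use Solodov's condition unchanged (Ref. 3, Definition 3.1).

**Definition 3.1.** A matrix $M$ reverses the sign of a vector $z$ if $z_i[Mz]_i\le0$ for every $i$. A point $x\ge0$ is regular if every vector that satisfies (4) and has its sign reversed by $\nabla F(x)^{\mathrm T}$ is zero.

**Theorem 3.1** (Solodov). For $j\in\{1,2\}$, a KKT point $x$ of (1) solves NCP($F$) if and only if it is regular.

**Proof.** If $x$ is a solution, then $P=N=\varnothing$. Only the zero vector satisfies (4), so $x$ is regular.

For the converse, take $u$ and $z$ from Lemma 2.1. By (2), $\nabla f_j(x)$ is nonnegative and vanishes on $P$, while $u$ is nonnegative and vanishes on $N$. So (3) gives

$$[\nabla F(x)^{\mathrm T}z]_P=-u_P\le0,\qquad [\nabla F(x)^{\mathrm T}z]_N=[\nabla f_j(x)]_N\ge0. \tag{5}$$

By (4) and (5), $\nabla F(x)^{\mathrm T}$ reverses the sign of $z$. If $x$ is regular, then $z=0$, and (4) forces $P=N=\varnothing$. □

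Relation (5) holds at every KKT point, regular or not, and it also yields the sufficient conditions in Corollaries 3.1 and 3.2 of Ref. 3. To state them, recall that a square matrix $M$ is called:

- a $P$-matrix if it reverses the sign of no $w\ne0$;
- strictly semimonotone if it reverses the sign of no nonzero $w\ge0$;
- semimonotone ($P_0^+$ in Ref. 3) if each nonzero $w\ge0$ has an index $i$ with $w_i>0$ and $[Mw]_i\ge0$;
- strictly copositive if $\langle w,Mw\rangle>0$ for each nonzero $w\ge0$.

Each class is closed under transposition. This is evident for the last one; for the others, see Ref. 10, Sections 3.3 and 3.9.

**Corollary 3.1** (Solodov). A KKT point $x$ of (1) solves NCP($F$) in each of the following cases:

(i) $j\in\{1,2\}$, and $\nabla F(x)$ is a $P$-matrix;

(ii) $j\in\{1,2\}$, $F(x)\ge0$, and $\nabla F(x)$ is strictly semimonotone;

(iii) $j=2$, $F(x)\ge0$, and $\nabla F(x)$ is semimonotone;

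(iv) $j=2$, and $\nabla F(x)$ is positive semidefinite and strictly copositive.

**Proof.** Put $M:=\nabla F(x)^{\mathrm T}$, and suppose that $x$ is not a solution. Then $z\ne0$ by (4), and $M$ reverses the sign of $z$ by (5). This contradicts (i). It also contradicts (ii), because $F(x)\ge0$ gives $N=\varnothing$ and hence $z\ge0$.

For $j=2$, we have $u_i=F_i(x)^2>0$ on $P$, so (5) gives $[Mz]_P<0$. This contradicts (iii), where $z\ge0$ has support $P$. In case (iv), the sum $\langle z,Mz\rangle$ is nonnegative, while its terms are nonpositive and those indexed by $P$ are negative. Hence $P=\varnothing$ and $\langle z,Mz\rangle=0$. The nonzero vector $-z\ge0$ then violates strict copositivity. □

**Remark 3.1.** Remark 3.2 of Ref. 3 asks whether (iii) also holds for $j=1$. It does not, as an elementary example shows (we claim no priority for it). Take $n=1$ and $F\equiv1$, so that the only solution is $0$. Since $f_1(x)=\alpha/2$ for $x\ge\alpha$, every $x>\alpha$ is a KKT point. At such a point $F(x)>0$, and the Jacobian is zero, hence semimonotone.

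## 4. Concluding Remarks

At a KKT point of (1), the vector $\nabla F(x)^{\mathrm T}z$ is the difference $\nabla f_j(x)-u$ of two nonnegative vectors, the first vanishing on $P$ and the second on $N$. This is the sign reversal that regularity forbids unless $z=0$. The particular form of $\psi_1$ and $\psi_2$ enters Theorem 3.1 only through Lemma 2.1, so the same proof applies to any differentiable merit function for which that lemma holds.

## References

1. FUKUSHIMA, M., *Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems*, Mathematical Programming, Vol. 53, pp. 99–110, 1992.
2. MANGASARIAN, O. L., and SOLODOV, M. V., *Nonlinear Complementarity as Unconstrained and Constrained Minimization*, Mathematical Programming, Vol. 62, pp. 277–297, 1993.
3. SOLODOV, M. V., *Stationary Points of Bound Constrained Minimization Reformulations of Complementarity Problems*, Journal of Optimization Theory and Applications, Vol. 94, pp. 449–467, 1997.
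4. FACCHINEI, F., and KANZOW, C., *On Unconstrained and Constrained Stationary Points of the Implicit Lagrangian*, Journal of Optimization Theory and Applications, Vol. 92, pp. 99–115, 1997.
5. JIANG, H., *Unconstrained Minimization Approaches to Nonlinear Complementarity Problems*, Journal of Global Optimization, Vol. 9, pp. 169–181, 1996.
6. FACCHINEI, F., and SOARES, J., *A New Merit Function for Nonlinear Complementarity Problems and a Related Algorithm*, SIAM Journal on Optimization, Vol. 7, pp. 225–247, 1997.
7. FACCHINEI, F., and PANG, J. S., *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, New York, 2003.
8. YAMASHITA, N., and FUKUSHIMA, M., *Some Properties of the Restricted NCP-Functions for the Nonlinear Complementarity Problem*, RIMS Kôkyûroku, No. 1015, Kyoto University, Kyoto, Japan, 1997.
9. TAWHID, M. A., and GOFFIN, J. L., *On Minimizing Some Merit Functions for Complementarity Problems under H-Differentiability*, Les Cahiers du GERAD, G-2002-16, Montreal, Canada, 2002.
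10. COTTLE, R. W., PANG, J. S., and STONE, R. E., *The Linear Complementarity Problem*, Academic Press, New York, New York, 1992.
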